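# Hearing a Generic Shape from Its Diffusion Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion operators built from the Gaussian kernel summarize a data set by a list of eigenvalues, and each data point by a power spectrum signature. We prove that, generically, these summaries lose nothing. Suppose that a compactly supported probability measure on $\mathbb R^d$, $d\ge2$, has algebraically independent moments. Then its diffusion eigenvalues over any interval of bandwidths determine it up to isometry, among all compactly supported probability measures on $\mathbb R^d$. The hypothesis holds for generic smooth densities and for generic closed submanifolds of any positive dimension, and it cannot simply be dropped. As an application, the signature of any single point determines both the measure and the point. The results cover every normalization parameter $0\le\alpha<1$.

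*Keywords:* Diffusion maps, Power spectrum signatures, Inverse spectral problems, Flat limit, Moments, Generic rigidity

## 1. Introduction

Molecular conformations, scanned surfaces and many other data sets consist of points in Euclidean space with no preferred position or orientation. They are often compared through the spectrum of a kernel operator, which isometries leave unchanged. Diffusion maps [4] supply the standard operator, and descriptors such as the heat kernel signature [11] localize spectral information at a point. In [14], Yacoubou Djima and Yim propose the power spectrum signature, which is the spectral measure of the operator at a point. They prove that it is stable, and that the labelled signatures of all pairs of points recover the operator. In experiments at several bandwidths, they find that signatures of single points reflect both local geometry and global symmetry.

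Invariance and stability say that similar shapes have similar descriptors. The converse is a version of Kac's question [8] of whether one can hear the shape of a drum, which is raised for diffusion maps in [3]. For the related distance kernel, Vershik and Petrov [12] ask whether the spectrum determines a metric measure space within any sufficiently rich class. Generic answers are known for finite sets [2, 9], where one can read off finitely many distances. For continuous data, the determination results known to us use the whole operator [10], or the signatures of all points together with a correspondence between the shapes [11].

Another line of work studies kernel matrices as the bandwidth tends to infinity. In this *flat limit*, the eigenvalues split into groups governed by orthogonal polynomials [1]. We use this structure to turn the inverse problem into an algebraic question about moments.

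### 1.1. Contribution and Organization

We show that the diffusion eigenvalues alone determine a generic shape. The competing shape may have any intrinsic dimension, topology, regularity and density.

In Section 2, we define generic shapes, show that they are abundant, and express the spectrum through moments. In Section 3, we prove the main result, Theorem 3.1. In Section 4, we deduce that one power spectrum signature determines the whole shape (Theorem 4.1), and give a version for finitely many approximate measurements. Three linear algebra arguments are deferred to Appendix A.

## 2. Diffusion Spectra of Shapes

### 2.1. Preliminaries and Notation

Fix $d\ge2$ and $0\le\alpha<1$, and put $\gamma=(1-\alpha)/2$. The experiments in [14] use $\alpha=1/2$. A *shape* is a compactly supported Borel probability measure $\rho$ on $\mathbb R^d$. Two shapes are *congruent* if an isometry of $\mathbb R^d$ carries one to the other.

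For a bandwidth $\epsilon>0$, write $s=1/\epsilon$ and $t=s^2$. Following [4], set
$$K(x,y)=e^{-t|x-y|^2/2},\qquad \omega(x)=\int K(x,y)\,d\rho(y),\qquad \tilde K(x,y)=\frac{K(x,y)}{\omega(x)^\alpha\omega(y)^\alpha}.$$
With $\nu(x)=\int\tilde K(x,y)\,d\rho(y)$, the diffusion kernel is $S(x,y)=\tilde K(x,y)/\sqrt{\nu(x)\nu(y)}$. Equivalently,
$$S(x,y)=\sqrt{w(x)w(y)}\;e^{t\,x\cdot y},\qquad w(x)=\frac{e^{-t|x|^2}\omega(x)^{-\alpha}}{\int K(x,y)\,\omega(y)^{-\alpha}\,d\rho(y)}.\tag{1}$$
It defines a positive trace class operator $S$ on $L^2(\rho)$. We write $\tau_k=\operatorname{tr}S^k$, and $S^k(x,y)$ for the iterated kernel, which makes sense for all $x,y\in\mathbb R^d$. Both $\tau_k$ and $S^k(x,x)$ are real analytic functions of $t\in\mathbb R$.

Throughout, $\mathcal B$ is any set of bandwidths with an accumulation point in $(0,\infty]$. Primes mark objects attached to a second shape $\rho'$.

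### 2.2. Definitions & Properties

**Definition 2.1.** Let $\lambda_i$ be the nonzero eigenvalues of $S$, with continuous orthonormal eigenfunctions $\phi_i$. The *power spectrum signature* of $x\in\operatorname{supp}\rho$ is
$$\mu_x^{\rho,\epsilon}=\sum_i\phi_i(x)^2\,\delta_{\lambda_i}.$$

For $k\ge1$, its $k$th moment is $S^k(x,x)$. If $\rho$ is uniform on $q$ points, it is $q$ times the signature $\mu_x^S$ of [14].

Let $F$ be the countable field of real numbers algebraic over $\mathbb Q(\alpha)$.

**Definition 2.2.** A shape is *generic* if its moments $\int x^\beta d\rho$, $\beta\ne0$, are algebraically independent over $F$.

This is the usual notion in rigidity theory [5], applied to moments. It excludes countably many algebraic hypersurfaces, each involving finitely many moments.

**Proposition 2.3 (Abundance).**

(a) *Let $\rho_0$ be a shape whose support lies in no algebraic hypersurface. Choose $c_\beta>0$ with $\sum_\beta c_\beta\sup_{\operatorname{supp}\rho_0}|x^\beta|<1$, and independent variables $\xi_\beta$ uniform on $[-1,1]$. The shape proportional to $(1+\sum_\beta c_\beta\xi_\beta x^\beta)\rho_0$ is almost surely generic.*

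(b) *Generic shapes are residual among the positive $C^\infty$ probability densities on a closed ball.*

(c) *Let $\mathfrak M$ be a closed manifold with $1\le\dim\mathfrak M<d$. For a residual set of $C^\infty$ embeddings $\iota:\mathfrak M\to\mathbb R^d$, the normalized volume measure of $\iota(\mathfrak M)$ is generic.*

*Proof.* Fix $n$ and consider the unnormalized moments of degrees $0,\dots,n$. It suffices to show that they avoid a given hypersurface almost surely, or on a dense open set.

In (a), condition on the $\xi_\beta$ with $|\beta|>n$. The moments are an invertible affine function of the remaining $\xi_\beta$, because the Gram matrix of the monomials is nonsingular. They therefore have a density. In (b), they are a surjective linear function of the unnormalized density.

For (c), the first variation of $\int p\,d\mathrm{vol}$ along a vector field $V$ is $\int(\nabla^\perp p-p\mathbf H)\cdot V\,d\mathrm{vol}$, where $\mathbf H$ is the mean curvature vector. Let $W(\iota)$ be the space of polynomials of degree at most $n$ with $\nabla^\perp p=p\mathbf H$ on $\iota(\mathfrak M)$. The moment map is a submersion wherever $W(\iota)=0$, so we show that such embeddings are dense.

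In a given open set, choose $\iota$ minimizing $\dim W(\iota)$. The equations at some finite set $Y\subset\mathfrak M$ already cut out $W(\iota)$. By minimality, small perturbations supported away from $Y$ leave $W$ unchanged. Suppose $0\ne p\in W$. One such perturbation moves a point $y\notin Y$ to a place where $p\ne0$. A second changes $\mathbf H(y)$ while fixing the position and tangent space at $y$. The equation at $y$ cannot hold for both embeddings, so $W=0$. ∎

**Example 2.4 (Some hypothesis is needed).** Let $A$ be the adjacency matrix of the Shrikhande graph or of the $4\times4$ rook's graph, and let $J$ be the all-ones matrix. The projection $(A+2I)/4-J/8$ is the Gram matrix of 16 points in $\mathbb R^6$. Their squared distances are $1/2$ along edges and $1$ otherwise, so the two clouds are not congruent.

For every $\epsilon$, the two diffusion matrices are the same combination of $I,A,J$. The graphs are cospectral and vertex-transitive, so all spectra and signatures coincide. The same pair is used for graph metrics in [9].

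### 2.3. Connections to other determination results

*2.3.1. The heat kernel signature.* In [11], a homeomorphism preserving heat kernel signatures is shown to be an isometry when the Laplace spectrum is simple. Wyman and Xi [13] prove that local Laplace spectra separate the points of one generic Riemannian manifold, and [6] gives non-generic counterexamples. Theorem 4.1 concerns a different operator, and recovers an unknown shape from one point.

*2.3.2. Finite point clouds.* Boutin and Kemper [2] recover a generic finite configuration from its unlabelled distances. O'Hara [9] recovers generic finite metric spaces from the spectra of their similarity or transition matrices at all scales. Our proof ends by reducing to this finite setting.

*2.3.3. Kernel operators.* Pal [10] shows that geometry and density can be identified from continuum graph Laplacians at a fixed bandwidth. There the operator itself is given. We are given only eigenvalues, but at infinitely many bandwidths.

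### 2.4. Representing Spectra using Moments

A *functional* is a linear map $\rho:\mathbb C[x_1,\dots,x_d]\to\mathbb C$ with $\rho(1)=1$. Shapes are functionals, and Definition 2.2 extends verbatim. Write $\rho_{\le l}$ for the moments of degrees $1,\dots,l$, and $\rho_l$ for the restriction of $\rho$ to the space $V_l$ of homogeneous polynomials of degree $l$. Put $N_l=\dim V_l$, with $N_l=0$ for $l<0$.

For any functional, (1) defines a formal series $w=1+O(t)$. Its coefficient $[t^j]w$ is a polynomial over $F$ in $x$ and $\rho_{\le2j}$. In the variable $X=sx$, both $\omega(x)$ and the denominator in (1) have the form $e^{-|X|^2/2}(1+s\,c\cdot X+O(s^2))$, where $c$ is the mean. Hence, in $\mathbb C[[X,s]]$,
$$w=e^{-\gamma|X|^2}\bigl(1+s\,\ell(X)+O(s^2)\bigr),\qquad \ell(X)=-(1+\alpha)\,c\cdot X.\tag{2}$$

Let $e_m(x)=(x^\beta/\sqrt{\beta!})_{|\beta|=m}$, and identify $h\in\mathbb C^{N_m}$ with $h(x)=h^Te_m(x)\in V_m$. Transposes involve no conjugation. The infinite column $e=(e_0,e_1,\dots)$ satisfies $e(x)^Te(y)=e^{x\cdot y}$. Define block matrices
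$$H_{ij}=\rho(e_ie_j^T),\qquad M_{ij}=\rho(w\,e_ie_j^T),\qquad R_{ij}=s^{i+j}M_{ij}.$$
Modulo any power of $s$, the matrix $R$ is finite. For a shape, (1) gives the identities of Taylor series
$$\tau_k=\operatorname{tr}R^k,\qquad S^k(x,x)=w(x)\,e(sx)^TR^{k-1}e(sx).\tag{3}$$
We take these as definitions for a functional, and call two functionals *isospectral* if their series $\tau_k$ agree for all $k\ge1$. Equivalently, they have the same determinant
$$\Delta(z)=\det(I-zR)=\sum_{\mathcal I}(-z)^{|\mathcal I|}\,t^{\deg\mathcal I}\det M_{\mathcal I}.\tag{4}$$
Here $\mathcal I$ runs over finite sets of monomials, $\deg\mathcal I$ is the sum of their degrees, and $M_{\mathcal I}$ is a principal submatrix. In particular, $\Delta$ is entire over the complete valued field $\mathbb C((s))$.

When $H_{<m,<m}$ is invertible, form the Schur complement
$$A_m=H_{mm}-B_m,\qquad B_m=H_{m,<m}H_{<m,<m}^{-1}H_{<m,m}.$$
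The matrix $B_m$ depends only on $\rho_{\le2m-1}$, and $A_1$ is the covariance matrix. For a centered Gaussian whose independent coordinates have distinct primes $p_i$ as variances, $A_m=\operatorname{diag}(p^\beta)$. It follows that, for a generic functional, every $A_m$ is defined and has simple nonzero eigenvalues.

The next lemma is a formal version of the flat limit expansion of [1], with one further term of the eigenvector. It is proved in Appendix A.

**Lemma 2.5.** *Suppose $A_m$ is defined and has a simple eigenvalue $a\ne0$, with eigenvector $h$ normalized by $h^Th=1$. Then $R$ has an eigenpair*
$$\lambda=t^m(a+O(t)),\qquad u=(s^{|i-m|}v_i)_{i\ge0},\qquad v_i\in V_i[[t]],\quad v_m(0)=h,$$
*with the following properties.*

(i) *Put $h^\pm=v_{m\pm1}(0)$, with $v_{-1}=0$. Then $h^-$ and $h^+-a^{-1}\rho(h\,e_{m+1})$ are rational functions over $F$ of $a$, $h$ and $\rho_{\le2m}$.*

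(ii) *Each coefficient of $\lambda$ is a polynomial in the moments, $a^{\pm1}$, $h$, $H_{<m,<m}^{-1}$, and the inverse of $A_m-a$ on $h^\perp$.*

(iii) *If $\rho$ is generic, then, taken over all these eigenpairs, $I=\sum uu^T/(u^Tu)$ and $\Delta(z)=\prod(1-z\lambda)$.*

We call $m$ the *order* of $\lambda$. By (iii), isospectral generic functionals have the same series $\lambda$, so their matrices $A_m$ have the same eigenvalues. The function $\psi(x)=u^Te(sx)$ is $O(s^m)$ for fixed $x$. In the variable $X$, it reads
$$\psi=h(X)+s\bigl(h^-(X)+h^+(X)\bigr)+O(s^2).\tag{5}$$

## 3. Completeness of Diffusion Spectra

We begin with the main result.

**Theorem 3.1.** *Let $\rho$ be a generic shape and $\rho'$ any shape in $\mathbb R^d$. Suppose that, for every $\epsilon\in\mathcal B$, their diffusion operators have the same nonzero eigenvalues with multiplicity. Then $\rho$ and $\rho'$ are congruent.*

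The proof has two stages. In Section 3.1, we show that all moments are rational functions of spectral data and finitely many moments. In Section 3.2, this lets us change the high moments of $\rho$ while carrying along a *real* isospectral partner. We deform $\rho$ in this way into a finite point cloud, where the partner must be congruent. The low moments of both shapes survive the deformation.

**Remark 3.2.** Our results also hold for the unnormalized kernel $K$, with $w=e^{-t|x|^2}$, $\gamma=1$ and $\ell=0$. Only the proof of Lemma 3.7 changes: the distances and the products $p_ip_j$ are read directly from $\tau_2=\sum p_ip_je^{-t|z_i-z_j|^2}$.

### 3.1. Perturbation of high moments

Suppose that $\rho_{\le2n-2}=\rho'_{\le2n-2}$, and put $\delta=\rho'-\rho$. For $0\le l\le2n$, define $D_l\in V_l^*$ by
$$D_l(p)=\delta(|x|^{2j}p),\qquad l+2j\in\{2n-1,2n\}.$$
Thus $D_{l-2}(p)=D_l(|x|^2p)$. We first compute how $\delta$ enters the spectrum.

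**Lemma 3.3.** *Let $1\le m\le n-1$, and let $(a,h)$ be as in Lemma 2.5 for $A_m=A_m'$. Then*
$$[t^n](\lambda'-\lambda)=\frac{(-\gamma)^{n-m}}{(n-m)!}\Bigl(D_{2m}(h^2)+2D_{2m-1}(hh^-)-\frac{n-m}{\gamma}D_{2m+1}\bigl(\ell h^2+hh^++hh'^+\bigr)\Bigr).\tag{6}$$
*Moreover, $h'^+-h^+=a^{-1}\delta(h\,e_{m+1})$, which vanishes if $m\le n-2$.*

*Proof.* Lemma 2.5(i) gives the last assertion and $h'^-=h^-$. By symmetry of $R$,
$$(\lambda'-\lambda)\,u^Tu'=u^T(R'-R)u'=\delta(w\psi\psi')+\rho'\bigl((w'-w)\psi\psi'\bigr).$$
Here $u^Tu'=1+O(t)$. The last term is $O(t^{n+m})$, since $w'-w=O(t^n)$. By (2) and (5),
$$w\psi\psi'=e^{-\gamma|X|^2}\Bigl(h^2+s\bigl(2hh^-+\ell h^2+hh^++hh'^+\bigr)+O(s^2)\Bigr).$$
Now $\delta(X^\beta)=s^{|\beta|}\delta(x^\beta)$ vanishes for $|\beta|\le2n-2$. Up to order $s^{2n}$, only the degree $2n$ part of the $s^0$ term and the degree $2n-1$ part of the $s^1$ term contribute. Expanding the exponential gives (6). ∎

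Let $\mathcal K=F(T_\beta:\beta\ne0)$ be the field of rational functions in indeterminate moments. Let $\mathcal E\subset\mathcal K$ be the subfield generated over $F$ by the coefficients of all the $\tau_k$. Generic functionals correspond to $F$-embeddings $\mathcal K\to\mathbb C$.

**Proposition 3.4.** *There is $n_0\ge2$, depending only on $d$, such that $\mathcal K=\mathcal E(T_{\le2n_0})$.*

*Proof.* Put
$$\kappa_m=\lfloor N_m/3\rfloor,\qquad c_m=N_{2m}+N_{2m+1}-N_{2m-2}-N_{2m-1}.$$
Since $\kappa_m$ grows like $m^{d-1}$ and $c_m=O(m^{d-2})$, we can choose $n_0$ such that
$$\sum_{m=m_*}^{n}(\kappa_m-c_m)>0\qquad\text{whenever } n\ge n_0,\ 0\le m_*\le n.\tag{7}$$

Let $n>n_0$, and let $\rho,\rho'$ be isospectral generic functionals agreeing up to degree $2n-2$. We show that they agree up to degree $2n$. Otherwise one of the following two cases occurs. In each, the difference imposes more conditions on $\rho$ than it has parameters.

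*Case 1: $(D_{2n-2},D_{2n-1})\ne0$.* Let $m_*$ be the least $m$ with $(D_{2m},D_{2m+1})\ne0$. This pair is then nonzero for all $m_*\le m\le n-1$. Let $L_m$ be the algebraic closure in $\mathbb C$ of
$$F(D_{2n-2},D_{2n-1},\rho_{\le2m-1}).$$
By minimality of $m_*$, the pair $(D_{2n-2},D_{2n-1})$ lies in a linear space defined over $F$ of dimension $\sum_{m=m_*}^{n-1}c_m$. This number bounds $\operatorname{trdeg}_FL_0$. We claim that
$$\operatorname{trdeg}_{L_m}L_{m+1}\le N_{2m}+N_{2m+1}-\kappa_m\qquad(\max(m_*,1)\le m\le n-1).\tag{8}$$
Isospectrality makes (6) vanish for every normalized eigenvector $h$ of $A_m$.

Suppose first that $D_{2m+1}=0$. Then $D_{2m-1}=0$ and $Q=D_{2m}(e_me_m^T)\ne0$. Equation (6) says $h^TQh=0$ for all these $h$, so $\operatorname{tr}(A_m^kQ)=0$ for all $k$. Lemma A.1 gives $\operatorname{trdeg}_{L_m}L_m(\rho_{2m})\le N_{2m}-\kappa_m$, which proves (8).

Suppose next that $D_{2m+1}\ne0$. For $T\in V_{2m+1}^*$, define a quadratic form on $V_m$ by
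$$Q_T(h)=D_{2m+1}(h\,e_{m+1})^T\;T(h\,e_{m+1}).$$
Let $L$ be the algebraic closure of $L_m(\rho_{2m})$. By (6) and Lemma 2.5(i), $Q_{\rho_{2m+1}}(h)\in L$ for every normalized eigenvector $h$. The linear map $T\mapsto(Q_T(h))_h$ is defined over $L$. If its rank is $r$, then
$$\operatorname{trdeg}_LL_{m+1}\le N_{2m+1}-r.\tag{9}$$
This proves (8) if $r\ge\kappa_m$.

If $r<\kappa_m$, Lemma A.2 provides an $(r+1)$-dimensional subspace, defined over $L_m$, on which $T\mapsto Q_T$ is injective. It contains some $T^*$ such that $Q_{T^*}\ne0$ vanishes on all the eigenvectors. After scaling one coordinate of $T^*$ to $1$, we have $\operatorname{trdeg}_{L_m}L_m(T^*)\le r$. Lemma A.1, applied over $L_m(T^*)$, gives
$$\operatorname{trdeg}_{L_m}L\le r+N_{2m}-\kappa_m.$$
Adding (9) proves (8).

Now sum along the tower $F\subset L_0\subset\dots\subset L_n$. By (7), (8) and $\kappa_0=0$, the degree $\operatorname{trdeg}_FL_n$ is smaller than the number of moments in $\rho_{\le2n-1}$. This contradicts genericity.

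*Case 2: $D_{2n-2}=0$, $D_{2n-1}=0$ and $D_{2n}\ne0$.* Here $A_n'=A_n+Q$ with $Q=D_{2n}(e_ne_n^T)\ne0$, and $A_n,A_n'$ have the same eigenvalues. The functional $D_{2n}$ lies in a space defined over $F$ of dimension $N_{2n}-N_{2n-2}\le c_n$. Lemma A.1 therefore gives
$$N_{2n}=\operatorname{trdeg}_{F(\rho_{\le2n-1})}F(\rho_{\le2n})\le c_n+N_{2n}-\kappa_n,$$
contrary to (7).

By induction, isospectral generic functionals agreeing up to degree $2n_0$ are equal. Embed $\mathcal K$ in $\mathbb C$. Every automorphism of $\mathbb C$ fixing $\mathcal E(T_{\le2n_0})$ produces such a pair, so it fixes $\mathcal K$. A countable subfield of $\mathbb C$ is the fixed field of the automorphisms that fix it pointwise, and the proposition follows. ∎

### 3.2. Reduction to finite point clouds

The next result carries an isospectral partner along a change of the high moments.

**Proposition 3.5.** *Let $\rho,\rho'$ be isospectral real functionals, with $\rho$ generic, and let $n\ge2n_0$. There is $n'\ge n$ with the following property. For every real generic functional $b$ with $b_{\le n'}=\rho_{\le n'}$, there are real generic functionals $b'$ isospectral to $b$ with $b'_{\le n}$ arbitrarily close to $\rho'_{\le n}$.*

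*Proof.* The ideal of polynomial relations of $T_{\le n}$ over $\mathcal E$ is finitely generated. After clearing denominators, its generators have coefficients in $F[\Psi]$, where $\Psi$ is a finite list of coefficients of the $\tau_k$. Choose $n'\ge n$ so that $\Psi$ involves only $T_{\le n'}$. View $\Psi$ as a polynomial map on $\mathbb R^J$, where $J$ is the number of these moments, and put $r=\operatorname{trdeg}_FF(\Psi)$.

The field $E_0$ generated over $F$ by $\Psi(\rho')=\Psi(\rho)=\Psi(b)$ has transcendence degree $r$. By the Jacobian criterion, $d\Psi$ has rank at most $r$ everywhere. Derivations of $\mathbb C$ over $F$ can take arbitrary values on $r$ algebraically independent entries of $\Psi(\rho')$. The chain rule then shows that $d\Psi$ has rank exactly $r$ at $\rho'_{\le n'}$.

Near this point, the real fibre of $\Psi$ is thus a manifold on which some $J-r$ of the coordinates form a chart. Choose a point $y$ of the fibre, as close as desired to $\rho'_{\le n'}$, whose chart coordinates are algebraically independent over the countable field $F(b)$. Then $\operatorname{trdeg}_FF(y)=J$, and the fields $F(y)$ and $F(b)$ are algebraically independent over $E_0$.

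Define $\varphi:\mathcal E[T_{\le n}]\to\mathbb R$ by evaluating $\mathcal E$ at $b$ and sending $T_{\le n}$ to $y_{\le n}$. This is well defined, because each generating relation is a polynomial identity in $T_{\le n'}$ and $\Psi(y)=\Psi(b)$. The transcendence degree of the image over $\varphi(\mathcal E)$ is
$$\operatorname{trdeg}_{E_0}E_0(y_{\le n})=\operatorname{trdeg}_{F(\Psi)}F(\Psi,T_{\le n})\ge\operatorname{trdeg}_{\mathcal E}\mathcal E(T_{\le n}).$$
A proper quotient of a finitely generated domain over a field has smaller dimension, so $\varphi$ is injective. By Proposition 3.4, it extends to an embedding $\mathcal K\to\mathbb R$. This embedding is the required $b'$. ∎

We will use the following theorem on finite configurations.

**Fact 3.6** ([2, Theorem 1.6 of the arXiv version]). *For $q\ge d+2$, there is a nonzero polynomial $f_q$ on $(\mathbb R^d)^q$ with the following property. If $f_q(z)\ne0$, then every $q$-point configuration in $\mathbb R^d$ with the same multiset of pairwise distances as $z$ is congruent to $z$, after relabelling.*

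The expansion in the next proof is a weighted version of the one in [9, Theorem 4.2].

**Lemma 3.7.** *Let $\sigma=\sum_{i=1}^qp_i\delta_{z_i}$ be a shape with all $p_i>0$ and $q\ge d+2$. Suppose that $f_q(z)\ne0$ and that the coordinates of the $z_i$ are algebraically independent. Let $\sigma'$ be a real functional isospectral to $\sigma$ and nonnegative on squares of real polynomials. Then $\sigma'$ is a shape congruent to $\sigma$.*

*Proof.* Consider (4) for any functional that is nonnegative on squares. If $\det H_{\mathcal I}=0$, then some nonzero polynomial in the span of $\mathcal I$ has square of mass zero. By Cauchy–Schwarz, the functional kills all its multiples, so $\det M_{\mathcal I}=0$. Otherwise $\det M_{\mathcal I}$ has a positive constant term. Hence $\deg_z\Delta=\operatorname{rank}H$.

The moment matrix of $\sigma'$ therefore has rank $q$. On the Euclidean space of polynomials modulo its null ideal, the coordinates act as commuting self-adjoint operators with cyclic vector $1$. Diagonalizing them gives $\sigma'=\sum_{i=1}^qp_i'\delta_{z_i'}$, with distinct points and positive weights. By analyticity, the traces of $\sigma$ and $\sigma'$ agree for all $t$.

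Put $r_{ij}=|z_i-z_j|^2/2$, $K_{ij}=e^{-tr_{ij}}$ and $\pi_i=p_i^{1-\alpha}$. The operator $S$ is similar to the Markov matrix $P_{ij}=\tilde K(z_i,z_j)p_j/\nu(z_i)$. Its entries are convergent power series in the off-diagonal $K_{ij}$ near zero, and $P_{ij}=K_{ij}\pi_j/\pi_i+O(K^2)$ for $i\ne j$. Thus
$$\operatorname{tr}(I-P)=\sum_{i<j}\Bigl(\frac{\pi_i}{\pi_j}+\frac{\pi_j}{\pi_i}\Bigr)K_{ij}+O(K^2),$$
$$\operatorname{tr}(I-P)^2=\sum_i\Bigl(\sum_{j\ne i}\frac{\pi_j}{\pi_i}K_{ij}\Bigr)^2+2\sum_{i<j}K_{ij}^2+O(K^3).$$
For large $t$ these are absolutely convergent Dirichlet series, so their coefficients agree with those for $\sigma'$.

The $r_{ij}$, $i<j$, are linearly independent over $\mathbb Q$, so each occurs as an exponent in the first series. Each is therefore a nonnegative integer combination of the $r'_{kl}$. Counting dimensions, the $r'_{kl}$ are independent too, and the same argument applies in reverse. A nonnegative integer matrix with a nonnegative integer inverse is a permutation matrix. Hence the two lists of distances coincide, and by Fact 3.6 we may assume $z_i'=z_i$.

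For distinct $i,j,k$, the coefficient of $K_{ij}K_{ik}$ in the second series is $2\pi_j\pi_k/\pi_i^2$. Exchanging $i$ and $j$ and dividing recovers $(\pi_j/\pi_i)^3$. Since $\alpha\ne1$, we obtain $p_i'=p_i$. ∎

We can now assemble the argument.

*Proof of Theorem 3.1.* By analyticity, $\rho$ and $\rho'$ are isospectral functionals. Fix $n\ge2n_0$ and take $n'$ from Proposition 3.5.

*Step 1: a cloud with the same low moments.* The vector $\rho_{\le n'}$ is interior to the convex hull of the moment vectors of point masses. Otherwise a supporting hyperplane would give a nonzero polynomial vanishing on $\operatorname{supp}\rho$, making some $H_{<m,<m}$ singular. It is therefore interior to the convex hull of finitely many such vectors, belonging to points $z_1,\dots,z_q$ with $q\ge d+2$.

Perturb these points so that $f_q(z)\ne0$ and their coordinates are algebraically independent over $F(\rho)$. There are positive weights for which $\sigma=\sum p_i\delta_{z_i}$ is a shape with $\sigma_{\le n'}=\rho_{\le n'}$. The weights solve a linear system over $F(\rho_{\le n'},z)$, so we may choose them in this field.

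The shapes $b_j=(1-1/j)\sigma+\rho/j$ agree with $\rho$ up to degree $n'$. They are generic, because the higher moments of $\rho$ are algebraically independent over $F(\rho_{\le n'},z)$. Proposition 3.5 gives real generic functionals $b_j'$, isospectral to $b_j$, with $(b_j')_{\le n}\to\rho'_{\le n}$.

*Step 2: the partners are positive and bounded.* The real symmetric matrix $A_m(b_j')$ has the same eigenvalues as the positive definite matrix $A_m(b_j)$. Hence $b_j'$ is nonnegative on squares. Its covariance matrix has the same simple positive eigenvalues as that of $\rho$.

We show by induction that each moment of $b_j'$ is bounded in $j$. This holds up to degree $4$. Assume it up to degree $2l-2$, with $l\ge3$. Let $\bar b_j$ be $b_j'$ with all moments of degree above $2l-2$ replaced by zero.

By Lemma 2.5(ii), each coefficient of the order one eigenvalues of $\bar b_j$ and of $b_j$ is bounded. The same then holds for $b_j'$, by isospectrality. Apply (6) to $\bar b_j$ and $b_j'$, with $m=1$ and $l$ in place of $n$. Sum over the $d$ eigenvectors, using $\sum h^2=|x|^2$. This gives
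$$b_j'(|x|^{2l})\le C+C\max_{|\beta|=2l-1}|b_j'(x^\beta)|\le C+C'\,b_j'(|x|^{2l})^{1/2},$$
where the second inequality is Cauchy–Schwarz. Thus $b_j'(|x|^{2l})$ is bounded. By positivity, so are all moments of degrees $2l-1$ and $2l$.

*Step 3: passage to the limit.* A subsequence of $b_j'$ converges moment by moment to a functional $\sigma'$ that is nonnegative on squares. It is isospectral to $\sigma$, since the coefficients of the $\tau_k$ are polynomials in the moments. Lemma 3.7 gives an isometry $g_n$ with $\sigma'=(g_n)_*\sigma$. Consequently,
$$\rho'_{\le n}=\sigma'_{\le n}=\bigl((g_n)_*\rho\bigr)_{\le n}.$$
Every $g_n$ carries the mean of $\rho$ to that of $\rho'$, so a subsequence converges to an isometry $g$. The compactly supported measures $g_*\rho$ and $\rho'$ have the same moments, and are equal. ∎

## 4. Applications

### 4.1. Recovering a shape from one signature

**Theorem 4.1.** *Let $\rho$ be a generic shape and $\rho'$ any shape in $\mathbb R^d$. Let $x\in\operatorname{supp}\rho$ and $x'\in\operatorname{supp}\rho'$ be arbitrary. If $\mu_x^{\rho,\epsilon}=\mu_{x'}^{\rho',\epsilon}$ for all $\epsilon\in\mathcal B$, then some isometry carries $\rho$ to $\rho'$ and $x$ to $x'$. If $\rho'=\rho$, then $x'=x$.*

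*The same conclusions hold for any $x,x'\in\mathbb R^d$ with $S^k(x,x)=S'^k(x',x')$ for all $k\ge1$ and $\epsilon\in\mathcal B$.*

A signature misses the eigenvalues whose eigenfunctions vanish at its point. The following lemma excludes this for the formal eigenfunctions, at every point.

**Lemma 4.2.** *Let $\rho$ be generic and let $(\lambda,u)$ be an eigenpair of order $m\ge1$. Let $f\ne0$ have blocks $f_i\in s^iV_i[[s]]$, with all coefficients in a field $L$ finitely generated over $F$. Then $f^Tu\ne0$.*

*Proof.* Suppose $f^Tu=0$. Summing over the other eigenpairs, put
$$\zeta=\sum_{\hat\lambda\ne\lambda}\frac{f^T\hat u}{(\lambda-\hat\lambda)\,\hat u^T\hat u}\,\hat u .$$
If $\hat\lambda$ has order $\hat m$, its coefficient is $O(s^{\hat m-2m})$. Thus the sum converges and $\zeta_i=O(s^{i-2m})$. We have $\zeta^Tu=0$ and $(\lambda-R)\zeta=f$. Write $\zeta=s^p(\eta+O(s))$ with $\eta\ne0$. Only finitely many blocks of $\eta$ are nonzero, so $\eta$ is a polynomial.

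Let $\partial$ be a derivation of $\mathbb C$ vanishing on $L(\rho_{\le l-1})$, applied to series coefficientwise. Differentiating $Ru=\lambda u$ gives
$$\zeta^T(\partial R)u=f^T\partial u=\partial(f^Tu)=0.$$
Let $\dot\rho$ be the linear map with $\dot\rho(x^\beta)=\partial(\rho(x^\beta))$, and put $\chi=\zeta^Te(sx)$. Then
$$0=\dot\rho(w\chi\psi)+\rho\bigl((\partial w)\chi\psi\bigr).$$
The second term is $O(s^{l+p+1})$, because $\partial w=O(s^l)$ and $\psi=O(s)$. By (2) and (5), the coefficient of $s^{l+p}$ in the first is $\dot\rho(P_l)$, where $P_l$ is the degree $l$ part of $e^{-\gamma|x|^2}\eta h$. Hence $\dot\rho(P_l)=0$.

The transcendence degree of $L(\rho_{\le l})$ over $F(\rho_{\le l})$ is eventually constant. For large $l$, the moments of degree $l$ are therefore algebraically independent over $L(\rho_{\le l-1})$, and $\dot\rho$ can be prescribed freely on $V_l$. So $P_l=0$ for all large $l$. This is impossible, since $e^{-\gamma|x|^2}\eta h$ is not a polynomial. ∎

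*Proof of Theorem 4.1.* It suffices to prove the second form. By analyticity, the series $\Gamma(z)=\sum_{k\ge1}S^k(x,x)z^{k-1}$ is the same for both pointed shapes. By (3) and Lemma 2.5,
$$\Gamma(z)=\sum_\lambda\frac{m_\lambda(x)}{1-z\lambda},\qquad m_\lambda(x)=\frac{w(x)\psi(x)^2}{u^Tu}.$$
Every $m_\lambda(x)$ is nonzero. For order zero this holds because $\psi(x)^2=1+O(t)$. For the other orders it is Lemma 4.2 with $f=e(sx)$. Thus $\Delta\Gamma$ is entire and does not vanish at any $1/\lambda$.

On the other hand,
$$\Delta'(z)\Gamma(z)=w'(x')\Bigl(\det\bigl(I-zR'+e(sx')e(sx')^T\bigr)-\Delta'(z)\Bigr)$$
is entire, by the expansion used in (4). Here $\Delta'$ is the determinant attached to $\rho'$. Evaluating $\Delta'\cdot(\Delta\Gamma)=\Delta\cdot(\Delta'\Gamma)$ shows that $\Delta'(1/\lambda)=0$ for every $\lambda$.

An entire series with constant term $1$ over a complete non-archimedean field equals $\prod(1-z/z_i)$, taken over its zeros in an algebraic closure. Its largest term at radius $r$ has size $\prod\max(1,r/|z_i|)$ [7, Chapter 2]. By (4), the largest term of $\Delta'$ has size at most
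$$\prod_\beta\max(1,r|t|^{|\beta|})=\prod_\lambda\max(1,r|\lambda|).$$
The known zeros already attain this bound for every $r$, so there are no others, counting multiplicity. Hence $\Delta'=\Delta$. By analyticity the spectra agree at all bandwidths, and Theorem 3.1 lets us assume $\rho'=\rho$.

We now have $m_\lambda(x)=m_\lambda(x')$. The case $k=1$ gives $w(x)e^{t|x|^2}=w(x')e^{t|x'|^2}$. For an eigenvector $u$ of order one, it follows that $f^Tu=0$ for one of the two vectors
$$f=e^{-t|x|^2/2}e(sx)\pm e^{-t|x'|^2/2}e(sx').$$
Lemma 4.2 forces $f=0$, and its first two blocks give $x=x'$. ∎

### 4.2. Finitely many measurements and sampled point clouds

**Corollary 4.3.** *Let $\rho$ be a generic shape supported in a closed ball $B$, and let $\eta>0$. There are $\theta>0$ and finitely many pairs $(k,\epsilon)$, with $\epsilon\in\mathcal B$, having the following property. If $\rho'$ is supported in $B$, $x,x'\in B$, and*
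$$|S^k(x,x)-S'^k(x',x')|<\theta$$
*for these pairs, then some isometry $g$ satisfies $W_1(g_*\rho,\rho')+|g(x)-x'|<\eta$.*

*Proof.* The triples $(x,\rho',x')$ violating the conclusion form a compact set, with the weak topology on shapes. The differences above are continuous on this set, and have no common zero there by Theorem 4.1. Hence the maximum of finitely many of them is bounded below. ∎

This bears on the clustering experiments of [14]. Draw $q$ independent points from a generic shape. Almost surely, each empirical $S^k(x,x)$ converges uniformly on $B$ as $q\to\infty$. At a sample point it equals $q\int\lambda^kd\mu_x^S$, and $\lambda^k$ is $k$-Lipschitz on $[0,1]$.

By Theorem 4.1 and the same compactness argument, each $\eta>0$ has a constant $c>0$ and a finite set of bandwidths with the following property. Almost surely, for all large $q$, any two sample points with $|x-y|\ge\eta$ satisfy
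$$\max_\epsilon W_1(\mu_x^S,\mu_y^S)\ge c/q.$$
This lower bound complements the upper bounds of [14].

## 5. Conclusion and Future Work

For a generic shape in any dimension $d\ge2$, the diffusion eigenvalues across bandwidths are a complete invariant, and so is the power spectrum signature of any one point.

Several cases remain outside the argument. At $\alpha=1$, the Gaussian factor in (2) disappears and (6) gives no information for most $m$. Exactly symmetric or algebraic shapes, such as a round torus, are not generic, although arbitrarily small deformations of them are. It would be useful to have a version for shapes that are generic subject to a prescribed symmetry group. Finally, we do not know whether finitely many bandwidths suffice for exact recovery, and Corollary 4.3 provides neither a rate nor an algorithm.

## Appendix A. Linear Algebra Lemmas

*Proof of Lemma 2.5.* Put $\lambda=t^m\hat a(t)$. Dividing block row $i$ of $Ru=\lambda u$ by $s^{i+m}$ gives
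$$\sum_jt^{\max(j-m,0)}M_{ij}v_j=t^{\max(m-i,0)}\,\hat a\,v_i.$$
At $t=0$ this is solved by $\hat a=a$ and
$$v_m=h,\qquad v_{<m}=-H_{<m,<m}^{-1}H_{<m,m}h,\qquad v_i=a^{-1}\sum_{j\le m}H_{ij}v_j\quad(i>m).$$
These formulas give (i).

At order $t^k$, the rows $i<m$ express $v_{<m}^{(k)}$ through $v_m^{(k)}$ and known terms. Row $m$ then prescribes $(A_m-a)v_m^{(k)}-\hat a^{(k)}h$. As $a$ is simple, there is a unique solution with $h^Tv_m^{(k)}=0$. The rows $i>m$ give $v_i^{(k)}$ after division by $a$. This constructs the eigenpair and proves (ii).

For (iii), note that the eigenvectors of a complex symmetric matrix with simple spectrum can be chosen orthonormal for the bilinear form. Let $U$ have the vectors $u$ as columns. Its $(i,m)$ block is $O(s^{|i-m|})$, and modulo $s$ it is block diagonal and orthogonal. A Neumann series gives an inverse with the same decay. Thus $R=U\operatorname{diag}(\lambda)U^{-1}$ and $\tau_k=\sum\lambda^k$, which gives the product formula. The eigenvalues are distinct and $R$ is symmetric, so $U^TU$ is diagonal. This gives the resolution of the identity. ∎

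The next lemma supplies the dimension count in Proposition 3.4.

**Lemma A.1.** *Let $B$ and $Q\ne0$ be symmetric $N_m\times N_m$ matrices over a field $L$ with $F\subset L\subset\mathbb C$. Let $T\in V_{2m}^*$ and $A=T(e_me_m^T)-B$. Suppose that either $\operatorname{tr}(A^kQ)=0$ for all $k\ge1$, or $A$ and $A+Q$ have the same characteristic polynomial. Then*
$$\operatorname{trdeg}_LL(T)\le N_{2m}-\lfloor N_m/3\rfloor.$$

*Proof.* Write $N=N_m$, and identify $V_{2m}^*$ with the space of matrices $C=T(e_me_m^T)$. In the second case, use the equations $\operatorname{tr}(A+Q)^{k+1}=\operatorname{tr}A^{k+1}$. In both cases, $C$ lies on a variety defined over $L$ whose $k$th equation has degree at most $k$. The degree $k$ part is a nonzero multiple of $\operatorname{tr}(C^kQ)$. By intersecting the projective closure with the hyperplane at infinity, it suffices to show that the cone
$$Z=\{C:\operatorname{tr}(C^kQ)=0\text{ for all }k\ge1\}$$
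has codimension at least $\lfloor N/3\rfloor$.

For real $y_1,\dots,y_p$ with independent vectors $e_m(y_i)$, let $\Pi$ be the orthogonal projection onto their span. Then $\theta_p(y_1,\dots,y_p)=\operatorname{tr}(\Pi Q)$ is a rational function. Call $p\in\{1,\dots,N\}$ *bad* if $\theta_p\equiv0$.

*No three consecutive values $p,p+1,p+2$ are bad.* For a real subspace $W$, let $v(y)$ be the projection of $e_m(y)$ onto $W$. This polynomial map spans $W$. If $\dim W\ge2$, its image is therefore not contained in a union of two lines. A nonzero quadratic form vanishes on at most two hyperplanes. So if $Q|_W\ne0$, there is $y$ with $v(y)\ne0$ and $Q|_{W\cap v(y)^\perp}\ne0$.

Starting from $\mathbb R^N$, we can thus choose independent $e_m(y_1),\dots,e_m(y_p)$ whose orthogonal complement $W$ satisfies $Q|_W\ne0$. Here $\dim W\ge2$. If $p$ and $p+1$ are bad, adding one point gives $v(y)^TQv(y)=0$ for all $y$. If $p+2$ is also bad, adding two points gives
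$$\bigl(v(y)^Tv(y')\bigr)\bigl(v(y)^TQv(y')\bigr)=0\qquad\text{for all }y,y'.$$
The first factor is a nonzero polynomial, so the second vanishes identically. Then $Q|_W=0$, a contradiction. Hence at most $N-\lfloor N/3\rfloor$ values are bad.

Now choose $y_1,\dots,y_N$ so that the $e_m(y_i)$ form a basis, and so that $\theta_{|\mathcal I|}(y_{\mathcal I})\ne0$ for every nonempty index set $\mathcal I$ whose size is not bad. Consider the $N$-dimensional space
$$\Lambda=\Bigl\{\sum_ic_i\,e_m(y_i)e_m(y_i)^T:c\in\mathbb C^N\Bigr\}.$$
If $c$ has support $\mathcal I$, the corresponding $C$ is invertible on the span of the $e_m(y_i)$, $i\in\mathcal I$, and zero on its orthogonal complement. The projection $\Pi$ onto this span is then a polynomial in $C$ without constant term. So every nonzero point of $Z\cap\Lambda$ has support of bad size.

Take an irreducible cone of dimension $r\ge1$ in $Z\cap\Lambda$. Intersecting it with a coordinate hyperplane that does not contain it gives components of dimension $r-1$, whose general points have strictly smaller support. Repeating this produces $r$ distinct bad values. Therefore $\dim(Z\cap\Lambda)\le N-\lfloor N/3\rfloor$. Every component of $Z$ meets $\Lambda$ at the origin, so the affine dimension theorem gives $\operatorname{codim}Z\ge\lfloor N/3\rfloor$. ∎

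**Lemma A.2.** *Let $0\ne D\in V_{2m+1}^*$. The linear map sending $T\in V_{2m+1}^*$ to the quadratic form $Q_T(h)=D(h\,e_{m+1})^T\,T(h\,e_{m+1})$ on $V_m$ has rank at least $N_m$.*

*Proof.* The map $G:V_m\to V_{m+1}$, $Gh=D(h\,e_{m+1})$, is nonzero. Let $g^T$ be a nonzero row of its matrix. When $T$ is evaluation at $y$, the form is $Q_y(h)=h(y)\,(Gh)(y)$.

For $k=1,\dots,N_m$, suppose that $g,e_m(y_1),\dots,e_m(y_{k-1})$ are independent. Choose $h_k$ vanishing at $y_1,\dots,y_{k-1}$ with $g^Th_k=1$. Then $h_k\cdot Gh_k$ is a nonzero polynomial. Choose $y_k$ outside its zero set, preserving the independence if $k<N_m$. The matrix $(Q_{y_j}(h_k))_{j,k}$ is triangular with nonzero diagonal, so the $N_m$ forms $Q_{y_j}$ are independent. ∎
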